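# Equilibrium Selection in Extensive-Form Games with Rarely Unavailable Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In an extensive-form game with stochastic action sets (EFGSAS), Nature removes actions from a base game at random, and each player learns of their own restrictions $k$ decisions in advance. We ask which equilibria of the base game survive as the restrictions become rare. For every $k$, the limits are sequential equilibria, and for $k=0$ they are exactly the extensive-form perfect equilibria. Under full advance disclosure, they form a different refinement. We introduce *fallback perfection*, which requires that a mistake worse than a player's best earlier alternative be infinitely less likely than that alternative. Our main theorem shows that in two-player games, the ex-ante limits are exactly the fallback-perfect equilibria. This class lies strictly between the proper and the quasi-perfect equilibria, and the characterization fails with three players. We also construct zero-sum games in which arbitrarily many values of $k$ select pairwise disjoint sets of outcomes. Finally, some ex-ante limit of a zero-sum game can be found in polynomial time, whereas finding a limit under uniform restrictions is #P-hard for every $k\ge1$.

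## 1 Introduction

Equilibrium refinements discipline play off the equilibrium path by giving every action a small positive probability. These *trembles* are usually imposed by assumption, and the assumption matters. In the perfect equilibria of Selten (1975), players fear their own future trembles. In the quasi-perfect equilibria of van Damme (1984), they do not. The two notions can have no equilibrium in common (Mertens, 1995).

The EFGSAS model of Schwarz et al. (2026a) supplies a physical source of trembles. A driver may take a bad road because the good one is closed. The model also has a parameter that classical trembles lack, namely the time at which the closure is disclosed. This can happen at the intersection (*ex-interim*), before departure (*ex-ante*), or $k$ intersections ahead (*$k$-ex-interim*). Schwarz et al. study how to represent and compute equilibria for a fixed availability distribution. We ask a different question:

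> Which equilibria of the base game are selected as unavailability becomes rare, and how does the answer depend on the time of disclosure?

A natural guess is that the two extreme regimes reproduce the notions of Selten and van Damme, since a player who has seen that all roads are open has no future trembles to fear. This is right for ex-interim disclosure and wrong for ex-ante disclosure. A player who foresees being forced into a very bad move takes another route. The bad move is therefore played only if a second failure blocks that route too. Advance disclosure thus ranks the probabilities of mistakes, even though Nature ignores payoffs and the failure rates are arbitrary.

**Our contributions.** Let $\mathcal L_k$ be the set of limit equilibria under lookahead $k$, with $k=\infty$ denoting ex-ante disclosure. Our main result (Theorem 4.7) is an exact description of $\mathcal L_\infty$ in two-player games, by a condition on the base game that we call fallback perfection. The difficult direction constructs independent availability distributions under which optimal play reproduces prescribed trembles exactly. It follows that, for two players,
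$$\text{proper}\ \subsetneq\ \mathcal L_\infty\ \subsetneq\ \text{quasi-perfect},$$
where strictness means that each inclusion is strict in some game. With three players, even a proper equilibrium can lie outside $\mathcal L_\infty$ (Proposition 4.9).

For the other regimes, we show that $\mathcal L_0$ is Selten's set (Proposition 4.2), that every $\mathcal L_k$ consists of sequential equilibria (Theorem 4.3), and that the sets $\mathcal L_k$ can be pairwise disjoint (Proposition 4.4). Lastly, we show that the complexity of computing a limit depends on whether the solver may choose how the restrictions vanish (Theorems 5.1 and 5.2).

## 2 Related Work

**Games with stochastic action sets.** Schwarz et al. (2026b) study the normal-form model. Schwarz et al. (2026a) define EFGSAS and the disclosure regimes used here. Their focus is on compact representations and learning, and the link to refinements is new to our knowledge.

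**Random consideration sets.** The closest earlier idea is due to Myerson and Weibull (2015). They perturb a normal-form game by letting each player consider a random subset of pure strategies, and connect the resulting limits to the proper equilibria of Myerson (1978). In our model, individual moves fail independently across the tree, so many strategies fail together and the time of disclosure matters.

**Refinements of extensive-form games.** Gatti et al. (2020) characterize quasi-perfect equilibria as limits of games with lower bounds on sequence-form weights. Blume and Meier (2019) refine quasi-perfection by making a player's own trembles much rarer than those of others. The gap between quasi-perfection and properness is studied by van Damme (1984), Hillas (1996) and Mailath et al. (1997). We use the lexicographic decomposition of Blume et al. (1991), together with the known fact that it lets one change the rates of trembles in two-player games (Govindan and Klumpp, 2003). Our particular choice of rates and their realization by availability distributions are the new steps.

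**Computing refinements.** In two-player zero-sum games, polynomial-time algorithms are known for quasi-perfect (Miltersen and Sørensen, 2010), extensive-form perfect (Farina and Gatti, 2017) and quasi-proper equilibria (Hansen and Lund, 2021). Zhang et al. (2026) settle the complexity of proper equilibria in extensive-form games. They also use knapsack counting to show that a classical perturbed best response is #P-hard. Theorem 5.2 starts from the same counting problem, but concerns the limit equilibrium itself.

## 3 Preliminaries

**Extensive-Form Games.** The base game is finite and has perfect recall, and all chance actions have positive probability. An information set (infoset) $I$ has action set $A_I$. A player's *sequences* are the pairs $(I,a)$ at their infosets and the empty sequence $\varnothing$. We write $\sigma(I)$ for the parent sequence of $I$, $|\tau|$ for the number of actions in $\tau$, and $\tau\succeq\sigma$ if $\tau$ equals or extends $\sigma$. An infoset $J$ of the same player is *below* $\sigma$ if $\sigma(J)\succeq\sigma$. The *subtree* of $I$ consists of $I$ and all infosets below some $(I,a)$. Rescaling payoffs changes nothing in this paper, so we do not normalize them in examples.

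**Sequence Form.** A sequence-form strategy is a vector $x\ge0$ with $x[\varnothing]=1$ and $\sum_a x[I,a]=x[\sigma(I)]$. If $x>0$, it is *completely mixed*, and its *behavioral form* is $\beta(a\mid I)=x[I,a]/x[\sigma(I)]$. Once the other players' strategies are fixed, a player's payoff is a linear function $\sum_\sigma g[\sigma]x[\sigma]$. Here $g[\sigma]$ sums the payoffs of the leaves whose last own sequence is $\sigma$, weighted by the reach probabilities of chance and the other players. We omit player indices when possible.

**Plans and Values.** A *plan at $I$* is a set consisting of one sequence $(I,a)$ and one plan at each $J$ with $\sigma(J)=(I,a)$. A *complete plan* consists of $\varnothing$ and one plan at each initial infoset. The value of a plan $s$ is $g(s)=\sum_{\sigma\in s}g[\sigma]$.

Let $V(I)$ be the largest value of a plan at $I$, and $V(I,\tau)$ the largest value of a plan at $I$ that contains $\tau$. We abbreviate $V(I,(I,a))$ to $V(I,a)$, and call $(I,a)$ *suboptimal* if $V(I,a)<V(I)$. By induction on the tree, every plan $s$ at $I$ and every $\tau\succeq(I,a)$ satisfy
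$$V(I)-g(s)=\sum_{(J,b)\in s}\big(V(J)-V(J,b)\big),\qquad V(I)-V(I,\tau)=\sum_{(I,a)\preceq(J,b)\preceq\tau}\big(V(J)-V(J,b)\big).\tag{1}$$

**Refinements.** A completely mixed profile is

- *$\epsilon$-quasi-perfect* if $\beta(a\mid I)\le\epsilon$ whenever $(I,a)$ is suboptimal;
- *$\epsilon$-quasi-proper* if $\beta(a\mid I)\le\epsilon\,\beta(b\mid I)$ whenever $V(I,a)<V(I,b)$;
- *$\epsilon$-proper* if each strategy is induced by a full-support distribution $p$ on complete plans, with $p(s)\le\epsilon\,p(s')$ whenever $g(s)<g(s')$.

The corresponding equilibria are the limits of the behavioral forms as $\epsilon\to0$. For a completely mixed profile $\beta$, define
$$Q^\beta(I,a)=g[I,a]+\sum_{J:\,\sigma(J)=(I,a)}\ \sum_b\beta(b\mid J)\,Q^\beta(J,b).$$
A profile $\beta$ is *extensive-form perfect* if it is the limit of completely mixed profiles $\beta^m$ such that every action in the support of $\beta(\cdot\mid I)$ maximizes $Q^{\beta^m}(I,\cdot)$ (Selten, 1975). It is *sequential* if it is the limit of completely mixed profiles whose Bayesian beliefs converge, and it is optimal from every infoset onward under the limit beliefs (Kreps and Wilson, 1982).

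**Stochastic Action Sets.** Following Schwarz et al. (2026a), Nature draws a nonempty set $S_I\subseteq A_I$ independently at every infoset, and only actions in $S_I$ can be played. We call the product distribution $\rho$ a *law*. With lookahead $k$, a player who reaches $I$ privately learns $S_J$ for every $J$ in the subtree of $I$ that is at most $k$ own decisions away. Before play, the player also learns the sets of all own infosets preceded by fewer than $k$ own decisions. Thus $k=0$ is the ex-interim regime and $k=\infty$ is the ex-ante regime.

A player's strategy, sets and private randomness determine a random complete plan. The *marginal* $\omega[\sigma]$ is the probability that this plan contains $\sigma$, and the plan *visits* $I$ if it contains $\sigma(I)$. Different players' plans are independent, so expected payoffs equal the base-game payoffs of the marginals.

## 4 Limit Equilibria of EFGSAS

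This section defines limit equilibria and identifies them. The proofs appear in Appendix A.

An *$\eta$-law* is a law under which every nonempty subset of every $A_I$ has positive probability, and all sets are simultaneously full with probability at least $1-\eta$. Under such a law, any sequence can be forced by singleton sets, so all marginals are completely mixed.

**Definition 4.1 (Limit equilibrium).** A behavioral profile $\beta$ of the base game belongs to $\mathcal L_k$ if there are $\eta_m$-laws with $\eta_m\to0$, and Nash equilibria of the corresponding games with lookahead $k$, whose marginals converge to $\beta$ in behavioral form.

By Nash's theorem and compactness, $\mathcal L_k$ is nonempty.

### 4.1 Ex-Interim and $k$-Ex-Interim Disclosure

Without lookahead, unavailable actions behave like ordinary trembles.

**Proposition 4.2.** *In every game, $\mathcal L_0$ is the set of extensive-form perfect equilibria.*

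With lookahead, the event that a player visits an infoset is correlated with the failures that follow it. Off-path infosets can be far less likely than those failures, so sequential rationality is no longer immediate. It holds nonetheless.

**Theorem 4.3.** *In every game and for every $k\in\{0,1,\dots,\infty\}$, each element of $\mathcal L_k$ is a sequential equilibrium.*

More lookahead does not simply shrink or enlarge the set of limits. The next construction adapts the mechanism of Mertens (1995), in which each player compares their own reliability with the opponent's.

**Proposition 4.4.** *For every $K\ge1$, there is a two-player zero-sum game in which $\mathcal L_0,\dots,\mathcal L_K$ induce pairwise disjoint sets of outcome distributions.*

### 4.2 Ex-Ante Disclosure and Fallback Perfection

Let $I$ have at least two actions. The *fallback value* and the *fallbacks* of $a\in A_I$ are
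$$\varphi(I,a)=\max_{b\ne a}V(I,b),\qquad F(I,a)=\{b\neq a:V(I,b)=\varphi(I,a)\}.$$

**Definition 4.5 (Fallback perfection).** A completely mixed profile is *$\epsilon$-fallback-perfect* if, for every player, every such $(I,a)$ and every $\tau\succeq(I,a)$,
$$V(I,\tau)<\varphi(I,a)\quad\Longrightarrow\quad x[\tau]\le\epsilon\sum_{b\in F(I,a)}x[I,b].\tag{2}$$
A *fallback-perfect equilibrium* is a limit of the behavioral forms of such profiles as $\epsilon\to0$.

Imposing (2) only for $\tau=(I,a)$ gives quasi-perfection. The additional constraints compare a later mistake with an earlier alternative, which may itself be a mistake.

**Example 4.6 (Running Example).** We use a standard game of the kind discussed by Kreps and Wilson (1982) and Kohlberg and Mertens (1986). Player 1 either plays $M$ or waits, and after waiting plays $L$ or $R$. Action $L$ ends the game with payoffs $(2,2)$. After $M$ or $R$, player 2 responds without knowing which was played:

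| | $\ell$ | $r$ |
|---|---|---|
| $M$ | $4,1$ | $1,0$ |
| $R$ | $3,0$ | $0,1$ |

The profile $(\text{wait},L;r)$ is extensive-form perfect, quasi-perfect and quasi-proper, as witnessed by trembles of weight $t^2$ on $M$, $t$ on $R$ and $t$ on $\ell$.

It is not fallback-perfect. The fallback of waiting is $M$, which strictly dominates $R$, so (2) requires $x[R]\le\epsilon x[M]$. Player 2 then prefers $\ell$, and the only fallback-perfect outcome is $(M,\ell)$. In the ex-ante EFGSAS, the reason is that a player who sees that $L$ is unavailable plays $M$, unless $M$ is unavailable too.

**Theorem 4.7 (Characterization of ex-ante limits).**

1. *For any number of players, the marginals of an ex-ante Nash equilibrium under an $\eta$-law are $\frac{\eta}{1-\eta}$-fallback-perfect. Hence every element of $\mathcal L_\infty$ is fallback-perfect.*
2. *In every two-player game, $\mathcal L_\infty$ is exactly the set of fallback-perfect equilibria.*

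Part 2 faces an obstacle that (2) does not mention. Several mild failures in different branches can jointly make a player change route. This imposes lower bounds on some trembles in terms of *products* of others. We remove these constraints by rescaling the trembles so that their successive orders of magnitude are $1,t^{1/2},t^{3/4},t^{7/8},\dots$. With two players, this preserves all incentives, and it makes double failures negligible from the viewpoint of every infoset. A fixed-point argument then compensates exactly for the changes of route that remain.

### 4.3 Comparison with Classical Refinements

**Proposition 4.8.** *Every proper equilibrium is fallback-perfect, and every fallback-perfect equilibrium is quasi-perfect. For each inclusion, there is a two-player tree and a nonempty open set of payoffs on which it is strict at the level of outcomes.*

In particular, every proper equilibrium of a two-player game can be explained by independent failures that are disclosed in advance. A third player's incentives can depend on a product of trembles, and then this conclusion fails.

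**Proposition 4.9.** *There is a three-player game with a proper, and hence fallback-perfect, equilibrium outside $\mathcal L_\infty$.*

Finally, consider the laws in the pursuit experiments of Schwarz et al. (2026a). Each action fails independently with its own positive probability, and an infoset is resampled if all its actions fail.

**Proposition 4.10.** *Under these laws, as all failure probabilities tend to zero, every limit of ex-ante equilibria is also quasi-proper.*

## 5 Computing Limit Equilibria

We now consider two-player games with rational data. The proofs appear in Appendix B.

Miltersen and Sørensen (2010) compute quasi-perfect equilibria by restricting both players to strategies with $x[\sigma]\ge\epsilon^{|\sigma|}$ for all $\sigma$. Their restricted game has a stronger property than the one it was designed for.

**Theorem 5.1.** *For small $\epsilon$, every Nash equilibrium of the restricted game is $2\epsilon$-fallback-perfect. Consequently, finding an element of $\mathcal L_\infty$ is PPAD-complete in two-player games and takes polynomial time in two-player zero-sum games.*

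Theorem 5.1 produces a limit for *some* vanishing laws. The situation changes when the laws are prescribed. Suppose that every infoset has two actions. The *uniform law* with parameter $\epsilon$ gives probability $\epsilon$ to each singleton and $1-2\epsilon$ to the full set. A *uniform limit* is a limit as in Definition 4.1 along uniform laws with $\epsilon\to0$.

**Theorem 5.2.** *In two-player zero-sum games with two actions per infoset, a uniform limit can be found in polynomial time for $k=0$. For every $k\in\{1,2,\dots,\infty\}$, finding one is #P-hard under Turing reductions, even if no player moves more than twice.*

## 6 Discussion and Future Work

We have identified the equilibria selected by rare unavailability at both ends of the disclosure spectrum for two players. Several questions remain open. For $0<k<\infty$, we have neither an exact description of $\mathcal L_k$ nor an efficient way to find an element in zero-sum games. There, players weigh their own unseen failures against the opponent's trembles, and our rescaling need not preserve such comparisons. For three or more players, Proposition 4.9 shows that a description of $\mathcal L_\infty$ must account for products of trembles. It would also be interesting to describe exactly the limits of the laws in Proposition 4.10.

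## Appendix

Throughout, $S$ denotes the profile of one player's sets. Let $V_S(I,a)$ be the largest value of a plan at $I$ that starts with $a$ and afterwards uses only available actions. Let $V_S(I)=\max_{a\in S_I}V_S(I,a)$.

We will twice use the following consequence of independence. Fix a collection of infosets, and let $S^+$ be $S$ with their sets made full. Under an $\eta$-law, every profile $S'$ satisfies
$$\Pr[S^+=S',\ S\ne S']\le\frac{\eta}{1-\eta}\,\Pr[S=S'].\tag{3}$$

## A Omitted Proofs from Section 4

### A.1 Proof of Proposition 4.2

In the ex-interim game, the optimal continuation values satisfy
$$Q(I,a)=g[I,a]+\sum_{J:\,\sigma(J)=(I,a)}\mathbb E\max_{b\in S_J}Q(J,b).$$
A strategy is a best response if and only if it almost surely maximizes $Q(I,\cdot)$ over $S_I$ at every infoset its plan visits. Moreover, $S_I$ is independent of the event that the plan visits $I$.

Let $\mu$ be the behavioral form of the marginals of an equilibrium under an $\eta$-law. The facts above give $\sum_a\mu(a\mid I)Q(I,a)=\mathbb E\max_{a\in S_I}Q(I,a)$, so $Q=Q^\mu$ by backward induction. They also give $\mu(a\mid I)\le\eta$ unless $a$ maximizes $Q(I,\cdot)$. Hence every element of $\mathcal L_0$ is extensive-form perfect.

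Conversely, let $\beta^m\to\beta$ witness perfection. Choose $\delta_m\to0$ such that all differences $\beta^m(a\mid I)-(1-\delta_m)\beta(a\mid I)$ are positive. Choose $\theta_m>0$ smaller than all these differences. Independently at each $I$, draw a set and an action as follows.

- With probability $1-\delta_m$, the set is full and the action is drawn from $\beta(\cdot\mid I)$.
- With probability $\theta_m$, the set is a uniformly random nonempty subset and the action maximizes $Q^{\beta^m}(I,\cdot)$ on it.
- The remaining probability is divided among singletons so that the action has overall distribution $\beta^m(\cdot\mid I)$.

The choice of $\theta_m$ makes the last step possible. This defines an $O(\delta_m)$-law and, by conditioning on the set, a strategy. The strategy always maximizes $Q^{\beta^m}(I,\cdot)$ over $S_I$. Backward induction gives $Q=Q^{\beta^m}$, so we have an equilibrium with marginals $\beta^m$. ∎

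### A.2 Proof of Theorem 4.3

Scale payoffs to $[-1,1]$. Fix an equilibrium under an $\eta$-law, a player, and an infoset $I$ of that player. Let $I_0,\dots,I_p=I$ be the player's infosets on the path to $I$, and let $a_0,\dots,a_{p-1}$ be the actions along it.

Let $q_j(S,a)$ be the optimal expected value of the plan at $I_j$ when it starts with $a$, given the sets known at $I_j$. Put $v_j(S)=\max_{a\in S_{I_j}}q_j(S,a)$. A best response uses only maximizers at the infosets it visits. By backward induction and independence, these values are nondecreasing in the sets. For $j<p$, the sets in the subtree of $I$ do not affect $q_j(S,a)$ when $a\ne a_j$. They affect $q_j(S,a_j)$ only through an additive term, the conditional expectation of $v_{j+1}$ given what is known at $I_j$.

A set in the subtree of $I$ has *date* $j\in\{0,\dots,p\}$ if $I_j$ is the first infoset on the path at which it is known. Sets that are still unknown at $I$ have no date. Let $S^{[l]}$ be $S$ with all sets of date at least $l$ made full. Then $S^{[p+1]}=S$, and $v^*=v_p(S^{[0]})$ does not depend on $S$. Call $S$ *bad* if $v_p(S)<v^*$. Let $R(S)$ be the probability that the plan visits $I$, given $S$.

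Suppose that $S$ is bad and $R(S)>0$. Choose $l\le p$ with $v_p(S^{[l]})>v_p(S^{[l+1]})$. We claim that
$$R(S^{[l]})\ge R(S).\tag{4}$$
Each $a_j$ is a maximizer under $S$, and hence under $S^{[l+1]}$. We argue by downward induction over $j=p-1,\dots,l$. Suppose that $v_{j+1}(S^{[l]})>v_{j+1}(S^{[l+1]})$. The two profiles differ only in sets of date $l$, which are known at $I_j$. For every realization of the sets unknown at $I_j$, the value $v_{j+1}$ is weakly larger under the first profile. It is strictly larger for the realization that the two profiles share, which has positive probability. Thus $q_j(S^{[l]},a_j)>q_j(S^{[l+1]},a_j)$. It follows that $a_j$ is the unique maximizer under $S^{[l]}$ and that $v_j(S^{[l]})>v_j(S^{[l+1]})$.

So under $S^{[l]}$, a plan that visits $I_l$ surely visits $I$. Before $I_l$, the player cannot distinguish $S^{[l]}$ from $S$. This proves (4).

Since $S^{[l]}\ne S$, applying (3) and (4) for each $l$ gives
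$$\Pr[S\text{ is bad}\mid\text{the plan visits }I]\le(p+1)\frac{\eta}{1-\eta}.$$

Let $w>0$ be the total reach probability of $I$ due to chance and the other players. Every plan at $I$ has value in $[-w,w]$. Following a best plan for as long as it is available shows that $v^*\ge V(I)-2\eta w$. Therefore
$$\mathbb E[\,g(\text{plan at }I)\mid\text{the plan visits }I\,]\ge V(I)-O(\eta)\,w,$$
where the constant depends only on $p$. After division by $w$, the left side is the conditional payoff at $I$ of the marginals under their Bayesian beliefs, while $V(I)/w$ is the best conditional payoff. Letting $\eta\to0$ along a subsequence on which the beliefs converge proves the theorem. ∎

### A.3 Proof of Proposition 4.4

Chance publicly selects a component $j\in\{1,\dots,K\}$. Each player then acts without observing the other. A player first enters or stays out. After entering, they pass through $j-1$ infosets with a single action, and then choose *ok* or *slip*. Let $E_i$ and $Z_i$ indicate that player $i$ enters and slips, respectively. The payoffs are
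$$u_1=-u_2=Z_2(2+E_1)-Z_1(2+E_2).$$

Fix an equilibrium under an $\eta$-law. Within component $j$, let $e_i,z_i>0$ be the marginals of entering and slipping. Relative to staying out, entering gains player $i$ the amount $z_{-i}$, and slipping then costs $2+e_{-i}$. So a player slips only when forced.

If $j\le k$, a player whose sets are all full knows this before entering, and strictly prefers to enter. Thus $e_1,e_2\ge1-\eta$.

If $j>k$, the entry decision is independent of the last set. Let $q_i>0$ be the probability that this set is $\{\text{slip}\}$. Then $z_i=e_iq_i\le q_i$, and the gain from entering is at most $q_{-i}-2q_i$. A player with $q_i\ge q_{-i}$ strictly prefers to stay out, so $\min(e_1,e_2)\le\eta$.

In any element of $\mathcal L_k$, the probability that both players enter component $j$ is therefore $1$ for $j\le k$ and $0$ for $j>k$. The outcome distribution thus determines $k\in\{0,\dots,K\}$. ∎

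### A.4 Proof of Theorem 4.7, Part 1

In an ex-ante equilibrium, a player who sees $S$ chooses an *$S$-optimal* plan, meaning an available complete plan of largest value. Fix $\tau\succeq(I,a)$ with $V(I,\tau)<\varphi(I,a)$. Let $S^+$ be $S$ with the following sets made full: the set at $I$, and the sets below $(I,b)$ for all $b\ne a$.

Suppose that some $S$-optimal plan $s$ contains $\tau$. Its restriction to $I$ is optimal, so
$$V_S(I)=V_S(I,a)\le V(I,\tau)<\varphi(I,a).$$
Under $S^+$, the value of $a$ is unchanged, and each $b\ne a$ has value $V(I,b)$. Hence $V_{S^+}(I)=\varphi(I,a)>V_S(I)$, and the best actions at $I$ are exactly those in $F(I,a)$. In particular, $S^+\neq S$.

Changing the continuation of $s$ at $I$ gives a plan that is available under $S^+$ and strictly better than $s$. A plan that avoids $I$ and is available under $S^+$ is also available under $S$, so it is no better than $s$. Therefore every $S^+$-optimal plan contains $(I,b)$ for some $b\in F(I,a)$. Summing (3) over the profiles $S^+$ that arise in this way yields
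$$\omega[\tau]\le\frac{\eta}{1-\eta}\sum_{b\in F(I,a)}\omega[I,b].\qquad∎$$

### A.5 Proof of Theorem 4.7, Part 2

We first rescale the trembles. The decomposition in the next proof is a version of that of Blume et al. (1991).

**Lemma A.1.** *Let $x^m$ be completely mixed strategies of one player, and let $\Lambda$ be a finite set of linear functionals. After passing to a subsequence, there are strategies $x(t)$ for small $t>0$, and heights $h(\sigma)\in\{1,\frac12,\frac14,\dots\}$, such that:*

1. *each functional in $\Lambda$ has the same sign at $x(t)$ and at $x^m$, for all small $t$ and large $m$;*
2. *$x(t)[\sigma]=\Theta(t^{1-h(\sigma)})$ for every $\sigma$;*
3. *for all $\sigma,\tau$, the ratios $x(t)[\sigma]/x(t)[\tau]$ and $x^m[\sigma]/x^m[\tau]$ have the same limit in $[0,\infty]$.*

*Proof.* Put $y_0^m=x^m$. If $y_j^m=0$ for infinitely many $m$, pass to those $m$ and stop. Otherwise, pass to a subsequence on which $y_j^m/\|y_j^m\|_2$ converges to some $v_j$, and set
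$$\lambda_j^m=\langle y_j^m,v_j\rangle,\qquad y_{j+1}^m=y_j^m-\lambda_j^mv_j.$$
The vectors $v_j$ are orthonormal, so the process stops. We obtain $x^m=\sum_j\lambda_j^mv_j$, with $\lambda_j^m>0$ for large $m$ and $\lambda_{j+1}^m/\lambda_j^m\to0$. Each $v_j$ satisfies the homogeneous constraints $\sum_av_j[I,a]=v_j[\sigma(I)]$. Also $v_0[\varnothing]>0$, because $x^m$ is bounded and $x^m[\varnothing]=1$.

Let $x(t)$ be $\sum_jt^{1-2^{-j}}v_j$, normalized so that $x(t)[\varnothing]=1$. At both $x^m$ and $x(t)$, the eventual sign of a linear functional is the sign of its first nonzero value on $v_0,v_1,\dots$, or zero if there is none. This proves the first claim and shows that $x(t)>0$. Set $h(\sigma)=2^{-j}$ for the first $j$ with $v_j[\sigma]\neq0$. Comparing leading terms proves the other claims. ∎

Let $\beta$ be a fallback-perfect equilibrium, witnessed by profiles $(x_1^m,x_2^m)$. Because there are two players, the difference in value between two plans of one player is a linear functional of the other player's strategy. Apply Lemma A.1 to each player in turn, with $\Lambda$ consisting of all these differences.

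For small $t$ and large $m$, the plans at each infoset are then ordered in the same way against $x_{-i}(t)$ as against $x_{-i}^m$. Hence the suboptimal sequences, the sets $F(I,a)$ and the premises of (2) are also the same. The behavioral form $\beta^t$ of $(x_1(t),x_2(t))$ tends to $\beta$.

Write $h(I)=h(\sigma(I))$. Heights do not increase along the tree, and $\beta^t(a\mid I)=\Theta(t^{h(I)-h(I,a)})$. Distinct heights differ by a factor of at least two. So (2) and the third claim of the lemma give, for $\tau\succeq(I,a)$,
$$V(I,\tau)<\varphi(I,a)\quad\Longrightarrow\quad h(\tau)\le\tfrac12\max_{b\in F(I,a)}h(I,b).\tag{5}$$
Call $(I,a)$ *major* if $h(I,a)=h(I)$, which is equivalent to $\beta(a\mid I)>0$. Otherwise call it *minor*, in which case $h(I,a)\le h(I)/2$. By (5), every suboptimal sequence is minor.

The following lemma, applied to both players, gives ex-ante equilibria with marginals $(x_1(t),x_2(t))$ and so proves the theorem.

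**Lemma A.2.** *For each player $i$ and all small $t$, there is an $o(1)$-law for that player's sets, and an ex-ante best response to $x_{-i}(t)$ whose marginal is exactly $x_i(t)$.*

*Proof.* All values are computed against $x_{-i}(t)$. Let $\delta=1/\log(1/t)$ and $d=\max_\sigma|\sigma|$.

**Construction.** Let $\pi$ be a completely mixed behavioral strategy, to be chosen later. Independently at each $I$, draw a *nominee* $N_I\sim\pi(\cdot\mid I)$, and then draw $S_I$ as follows.

- With probability $t$, the infoset is *wild*, and $S_I$ is a uniformly random nonempty subset.
- If it is not wild and $N_I$ is minor, then $S_I=\{N_I\}$.
- If it is not wild and $N_I$ is major, then $S_I=\{N_I\}$ with probability $\delta$, and $S_I=A_I$ otherwise.

Let $C_I$ maximize $V_S(I,\cdot)$ over $S_I$. Break ties first in favor of $N_I$, and then by a fixed order of nonincreasing height. The complete plan that follows the choices $C_I$ is $S$-optimal. The player can implement it by sampling the nominees from their conditional distribution given $S$, so it is a best response. Let $\omega$ be its marginal and $\mu$ the behavioral form of $\omega$. We seek $\pi$ with $\mu=\beta^t$.

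Fix a major action $a_I$ at each $I$, and a small constant $\kappa>0$. Restrict the coordinates $\pi(a\mid I)$ with $a\ne a_I$ to the box
$$\pi(a\mid I)\in\begin{cases}[\,\beta(a\mid I)-\kappa,\ \beta(a\mid I)+\kappa\,]&\text{if $(I,a)$ is major},\\[2pt] [\,\tfrac12\beta^t(a\mid I),\ 2\delta^{-d}\beta^t(a\mid I)\,]&\text{if $(I,a)$ is minor},\end{cases}$$
and give $a_I$ the remaining probability. For small $\kappa$ and $t$, major actions have probabilities bounded away from zero, and minor actions have probability $o(1)$. The law is therefore an $o(1)$-law. All estimates below are uniform over the box. Since $\delta^{-d}=t^{-o(1)}$,
$$\pi(a\mid I)=\Omega\big(\beta^t(a\mid I)\big),\qquad\pi(a\mid I)\le t^{h(I)-h(I,a)-o(1)}.\tag{6}$$

**Step 1: departures from the nominee are rare.** We show that for all $I$ and $c\in A_I$,
$$\Pr[C_I=c,\ N_I\ne c]=o\big(\beta^t(c\mid I)\big).\tag{7}$$
Call an event *negligible* if its probability is at most $t^{h(I)-o(1)}$. Since $h(I,c)>0$, such an event has probability $o(\beta^t(c\mid I))$. The event that some infoset is wild has probability $O(t)$ and is negligible, so we exclude it.

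The event in (7) then requires that $N_I=a$ for some major $a\ne c$, that $S_I=A_I$, and that $V_S(I,a)<V_S(I,c)$. Fix such an $a$.

For each $b\in A_I$, let $s_b$ be the random plan at $I$ that starts with $b$ and then follows the nominees. These plans are independent. When no infoset is wild, all nominees are available, so $V_S(I,b)\ge g(s_b)$. For $\tau\succeq\lambda\succeq(I,b)$, multiplying the bounds in (6) gives
$$\Pr[\tau\in s_b\mid\lambda\in s_b]\le t^{h(\lambda)-h(\tau)-o(1)}.\tag{8}$$

First suppose that $s_a$ contains two incomparable suboptimal sequences $\tau_1,\tau_2$. Let $\lambda$ be their last common ancestor. The paths from $\lambda$ to $\tau_1$ and $\tau_2$ use disjoint infosets, since a plan chooses only one action per infoset. Both sequences are minor, so both have height at most $h(\lambda)/2$. By (8) and $h(I,a)=h(I)$, the probability that $s_a$ contains both is at most
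$$t^{\,(h(I)-h(\lambda))+(h(\lambda)-h(\tau_1))+(h(\lambda)-h(\tau_2))-o(1)}\le t^{h(I)-o(1)}.$$
There are finitely many pairs, so this case is negligible.

Otherwise, the suboptimal sequences of $s_a$ form a chain. We have
$$g(s_a)\le V_S(I,a)<V_S(I,c)\le\varphi(I,a)\le V(I).$$
By (1), the chain is nonempty, and its last element $\tau$ satisfies $V(I,\tau)=g(s_a)<\varphi(I,a)$. Let $f$ be the first element of $F(I,a)$ in the fixed order. By (5), $h(\tau)\le h(I,f)/2$. By (8), the probability that $s_a$ contains a sequence of such height is at most
$$t^{h(I)-h(I,f)/2-o(1)}.\tag{9}$$
If $c=f$, this is $o(\beta^t(c\mid I))$, as required.

If $c\ne f$, then $g(s_f)<V(I,f)$. Indeed, equality would give $V_S(I,f)=\varphi(I,a)\ge V_S(I,c)$. The chosen action $c$ would then be a fallback tied with $f$, contradicting the tie-breaking order. By (1), $s_f$ therefore contains a suboptimal sequence strictly after $(I,f)$, whose height is at most $h(I,f)/2$. By (8), this has probability at most $t^{h(I,f)/2-o(1)}$. Since $s_a$ and $s_f$ are independent, multiplying by (9) shows that this case is negligible. This proves (7).

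**Step 2: comparing $\mu$ with $\pi$.** We show that
$$(1-o(1))\,\delta^d\,\pi(a\mid I)\le\mu(a\mid I)\le(1+o(1))\,\pi(a\mid I).\tag{10}$$
Let $R$ be the event that the plan visits $I$. Let $R^+$ be the event that it would do so if all sets in the subtree of $I$ were made full, with the nominees unchanged. At each earlier infoset, this change can only raise the value of the action leading to $I$, and it leaves the other values unchanged. Thus $R\subseteq R^+$.

The event $R^+$ depends only on draws outside the subtree of $I$, while $C_I$ depends only on draws inside it. Also, $R$ and $R^+$ agree when all sets in the subtree are full. Hence
$$\omega[I,a]\le\Pr[R^+]\Pr[C_I=a],\qquad\omega[\sigma(I)]\ge(1-o(1))\Pr[R^+].$$
By (6) and (7), $\Pr[C_I=a]\le(1+o(1))\pi(a\mid I)$. This proves the upper bound.

For the lower bound, the plan contains $(I,a)$ whenever every set along its path is the corresponding singleton. Therefore
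$$\omega[I,a]\ge\big((1-t)\delta\big)^d\prod_{(J,b)\preceq(I,a)}\pi(b\mid J).$$
The upper bound, applied at the earlier infosets, gives
$$\omega[\sigma(I)]\le(1+o(1))\prod_{(J,b)\preceq\sigma(I)}\pi(b\mid J).$$
Dividing proves (10).

**Step 3: exact matching.** Both $\mu(\cdot\mid I)$ and $\pi(\cdot\mid I)$ sum to one, so the upper bound in (10) implies $|\mu(a\mid I)-\pi(a\mid I)|=o(1)$.

For fixed $t$, the coordinates of $\omega$ are polynomials in $\pi$ that are positive on the box. So the functions $\mu(a\mid I)-\beta^t(a\mid I)$, for $a\ne a_I$, are continuous there. For small $t$, each is negative on the lower face of its own coordinate and positive on the upper face. For minor actions, this follows from (10). For major actions, it follows from $\mu-\pi=o(1)$ and $\beta^t\to\beta$.

The Poincaré–Miranda theorem states that continuous functions on a box with this sign pattern have a common zero. At that zero, the probabilities of the actions $a_I$ also agree. Thus $\mu=\beta^t$ and $\omega=x_i(t)$. ∎

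### A.6 Proof of Proposition 4.8

If $(I,a)$ is suboptimal, then (2) with $\tau=(I,a)$ gives $\beta(a\mid I)\le\epsilon$. So fallback perfection implies quasi-perfection.

Next, take an $\epsilon$-proper profile, a sequence $\tau\succeq(I,a)$ with $V(I,\tau)<\varphi(I,a)$, and $b\in F(I,a)$. Any complete plan $s$ containing $\tau$ is strictly improved by switching at $I$ to a best plan through $b$. Hence $p(s)\le\epsilon x[I,b]$. Summing over $s$ gives (2), with $\epsilon$ multiplied by the number of complete plans.

Example 4.6 gives a quasi-perfect outcome that is not fallback-perfect. For the other inclusion, rearrange that game so that player 1 first plays $R$ or waits, and after waiting plays $L$ or $M$. Use trembles of weight $t$ on $R$, $t^2$ on $M$ and $t$ on $\ell$. For small $t$, the optimal choices are to wait, $L$ and $r$. The fallback of waiting is now $R$, which is worse than both $L$ and $M$, so (2) adds no constraint beyond quasi-perfection. The outcome $L$ is therefore fallback-perfect. Properness, however, forces $x[R]\le\epsilon x[M]$, and hence the outcome $(M,\ell)$.

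All comparisons used in both games are strict and persist under small changes of the payoffs. ∎

### A.7 Proof of Proposition 4.9

The three players act without observing each other.

- Player 1 exits, for payoff $-3$, or stays. After staying, they privately see a fair coin $j\in\{1,2\}$. They then choose *ok*, for payoff $0$, or $\mathit{slip}_j$, for payoff $-4$.
- Player 2 chooses *ok*, for payoff $0$, or *slip*, for payoff $-1$.
- Player 3 privately sees another fair coin, and accepts or rejects. Rejecting pays $0$. On heads, accepting pays $2\cdot\mathbf 1[\mathit{slip}_1]-\mathbf 1[\text{player 2 slips}]$. On tails, accepting pays $\mathbf 1[\mathit{slip}_2]\cdot\mathbf 1[\text{player 2 slips}]-\mathbf 1[\text{exit}]$.

Let $z_1,z_2,e$ be player 1's sequence weights for the two slips and for exit. Let $y$ be the probability that player 2 slips. Accepting is worth $z_1-y$ on heads and $z_2y/2-e$ on tails. Let $\beta$ be the profile in which player 1 stays, nobody slips, and player 3 always accepts.

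To see that $\beta$ is proper, weight player 1's plans in proportion to $1$ for no slip, $t$ for each single slip, $t^4$ for exit, and $t^5$ for both slips. These plans have values $0,-2,-3,-4$, respectively. Weight player 2's plans in proportion to $1$ and $t^2$. Accepting is then worth $(1+o(1))t$ on heads and $(\frac12+o(1))t^3$ on tails. Weight player 3's four plans in proportion to $1,t,t^2,t^3$, in decreasing order of value. This profile is $t$-proper and tends to $\beta$.

Now take an ex-ante equilibrium under an $\eta$-law. Let $q_j$ be the probability that $\mathit{slip}_j$ is the only available action at its infoset. Player 1 slips only when forced, so $z_j\le q_j$. Player 1 exits whenever both slips are forced and exit is available, so
$$e\ge(1-\eta)q_1q_2\ge(1-\eta)z_1z_2.$$
If $\eta$ is small and the marginals are close to $\beta$, then Theorem 4.7(1) shows that accepting is optimal on both sides of the coin. This gives $e\le z_2y/2\le z_1z_2/2$. Since $z_1z_2>0$, the two bounds are contradictory for $\eta<1/2$. ∎

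### A.8 Proof of Proposition 4.10

Let all failure probabilities be at most $p$, and let the player have $N$ sequences. Suppose that $V(I,a)<V(I,b)$. Obtain $S^+$ from $S$ by adding $b$ to $S_I$ and making all sets below $(I,b)$ full.

If an $S$-optimal plan contains $(I,a)$, then $V_S(I)\le V(I,a)<V_{S^+}(I,b)$. As in Appendix A.4, $S^+\neq S$, and every $S^+$-optimal plan contains $(I,b)$.

Deleting one action from a profile multiplies its probability by at most $p/(1-p)$. The profiles $S\ne S'$ with $S^+=S'$ therefore have total probability at most $((1-p)^{-N}-1)\Pr[S=S']$. It follows that
$$\omega[I,a]\le\big((1-p)^{-N}-1\big)\,\omega[I,b],$$
and the factor tends to zero with $p$. ∎

## B Omitted Proofs from Section 5

### B.1 Proof of Theorem 5.1

Let $\epsilon\le1/(2\max_I|A_I|)$, and let $x$ be one player's strategy in an equilibrium of the restricted game. Call $\sigma$ *slack* if $x[\sigma]>\epsilon^{|\sigma|}$.

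We first show that a suboptimal sequence $(J,c)$ is not slack. By the sequence-form constraints, every infoset whose parent sequence is slack has a slack action. If $(J,c)$ were slack, some plan at $J$ starting with $c$ would thus consist entirely of slack sequences. Moving a little weight from this plan to a best plan at $J$ would be feasible and strictly profitable.

Now let $\tau\succeq(I,a)$ satisfy $V(I,\tau)<\varphi(I,a)$, and put $l=|(I,a)|$. By (1), some $\sigma$ with $(I,a)\preceq\sigma\preceq\tau$ is suboptimal, so $x[\tau]\le x[\sigma]=\epsilon^{|\sigma|}$.

- If $\sigma\ne(I,a)$, then $x[\tau]\le\epsilon^{l+1}\le\epsilon x[I,b]$ for every $b$.
- If $\sigma=(I,a)$, then $F(I,a)$ is the set of optimal actions at $I$. Their total weight is at least $\epsilon^{l-1}-|A_I|\epsilon^l\ge\epsilon^{l-1}/2$, while $x[\tau]\le\epsilon^l$.

In both cases, (2) holds with $2\epsilon$.

Miltersen and Sørensen (2010) compute vectors of polynomials in $\epsilon$ that form an equilibrium of the restricted game for all small $\epsilon$. This task is in PPAD for two-player games, and takes polynomial time for zero-sum games. The limit of the behavioral form can be read from the lowest-order terms. It is fallback-perfect, so it lies in $\mathcal L_\infty$ by Theorem 4.7. PPAD-hardness holds because every element of $\mathcal L_\infty$ is a Nash equilibrium. ∎

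### B.2 Proof of Theorem 5.2

For $k=0$, the achievable marginals under the uniform law are exactly the strategies with $x[I,a]\ge\epsilon\,x[\sigma(I)]$ for all $(I,a)$. This is the perturbation of Farina and Gatti (2017). For zero-sum games, their Theorems 2 and 4 find in polynomial time a basis that yields an equilibrium for all small $\epsilon$. The associated solution consists of rational functions of $\epsilon$, from which the behavioral limit can be read.

Now let $k\ge1$.

**The game.** For positive integers $w_1,\dots,w_n$ and an integer $\theta\ge0$, define a component as follows. Player 1 either exits, for payoff $-\theta-\frac12$, or stays. After staying, they see a uniformly random $j\in\{1,\dots,n\}$. They then choose *ok*, for payoff $0$, or *slip*, for payoff $-nw_j$.

Chance selects one of two such components with equal probability, and tells only player 1. After an exit, player 2 guesses the component, and player 1 loses a further $\frac14$ if the guess is right. The game is zero-sum.

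Within a component, let $Z$ be the set of indices at which slipping is forced. Each index lies in $Z$ independently with probability $\epsilon$. Since $k\ge1$, player 1 knows $Z$ at the first move. Staying is worth $-w(Z)$, where $w(Z)=\sum_{j\in Z}w_j$. Whatever player 2 does, player 1 therefore exits voluntarily exactly when $w(Z)>\theta$. The marginal of exit is
$$\epsilon+(1-2\epsilon)\Pr[w(Z)>\theta].\tag{11}$$
Player 2 strictly prefers to guess the component in which (11) is larger.

**The reduction.** Counting the subsets of given nonnegative integers $a_1,\dots,a_n$ whose sum exceeds a given integer $B\ge0$ is #P-hard, since it is the complement of counting knapsack solutions. Let $N_r$ be the number of such subsets of size $r$, for $1\le r\le n$.

In the first component, take an integer $M>\sum_ja_j$, and set $w_j=M+a_j$ and $\theta=rM+B$. No set of size less than $r$ has weight above $\theta$, so
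$$\Pr[w(Z)>\theta]=N_r\,\epsilon^r+O(\epsilon^{r+1}).$$

Build the second component in the same way from $a_j'=2^j$ and a threshold $B'$. These items have distinct subset sums. The number of $r$-subsets with sum above $B'$ is a sum of binomial coefficients determined by the binary digits of $B'$. So for any $c\in\{0,\dots,\binom nr\}$, binary search finds in polynomial time a threshold $B'$ for which this number is $c$.

In every uniform limit, player 2 guesses the first component with probability $1$ if $N_r>c$, and with probability $0$ if $N_r<c$. Each limit thus certifies $N_r\ge c$ or $N_r\le c$. Binary search over $c$ determines $N_r$ to within $1$, and hence $\sum_rN_r$ to within $n$.

To remove this error, first append $n+4$ items of value zero. The total count is multiplied by $2^{n+4}$, while the error is at most $2n+4<2^{n+3}$. Rounding recovers the original count exactly. ∎
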